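# The Price of Nesting: Anytime Certified Compression for Instrumental Variable Bounds Has Worst-Case Size Exponent Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-preserving outcome compression gives valid outer bounds in finite instrumental-variable (IV) models, and a chain of successive refinements makes those bounds tighten monotonically. We determine the worst-case size of such a chain relative to the best one-shot compression. For every finite IV law and affine mean target, a single chain matches the width of every $m$-state compression using at most $m^8$ states. The exponent cannot be lowered. For each $\gamma<8$, we construct binary-treatment laws on which every chain limited to $m^\gamma$ states misses the one-shot width for some $m$. The miss is an arbitrarily large factor plus a gap independent of $m$. These laws have $n$ outcome values and $O(\log^2 n)$ instrument levels. The exact exponent is four when compressions are restricted to partitions, and the exact price is a factor of four for adjacent-knot interpolation. We also show that every nonincreasing profile of widths in $[0,1)$ can be realized by refining blocks of knots, given auxiliary knots and enough instrument levels. When the number of instrument levels is part of the input, choosing knots is NP-hard even within a factor $2^{\log^{1-\delta}n}$. The upper bounds are existence results, and the lower bounds do not cover binary instruments.

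## 1 The problem: what does it cost to keep every earlier compression?

Sharp IV bounds are the values of linear programs whose size grows with the outcome support (Balke & Pearl, 1997). Mirzanejad (2026) replaces the outcome by a randomized surrogate with fewer values and the same conditional mean. The surrogate identified interval contains the original one. Proposition 6 of that paper arranges such compressions in a chain, each recoverable from the next through a mean-preserving map. Its Algorithm 1 builds a chain by adding interpolation knots one at a time.

The guarantee is that the intervals shrink and are eventually sharp. It does not compare an intermediate level with the best compression of similar size. An analyst who fixes a budget in advance can design a compression for that budget. A chain has to serve all budgets, and it carries its early choices forever.

> *If $m$ surrogate values suffice for a given precision, how many does the best possible chain need?*

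We answer this for three classes of compressions. In each row, the chain and its one-shot competitor come from the same class.

| Class | Always sufficient | Insufficient in the worst case |
|---|---|---|
| All mean-preserving kernels | $m^8$ | $m^\gamma$, for any $\gamma<8$ |
| Partition kernels | $m^4$ | $m^\gamma$, for any $\gamma<4$ |
| Adjacent-knot kernels | $4m$ | $am$, for any $a<4$ |

**Why the gap is not ordinary doubling.** A factor of four is familiar from online bidding. Knot sets combine by union, so the factor applies to their size. Partitions combine by intersecting blocks, so it applies to the logarithm of their size. The remaining factor of two comes from mean preservation. A one-shot kernel can split an outcome between a low state and a high state that record different information. A chain that has already pinned down the outcome's numerical value can no longer do this.

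**Contributions.** **(i) A universal chain.** Theorem 1 proves the three upper bounds for all finite treatment and instrument cardinalities and all response classes. **(ii) The exact exponents.** Theorem 2 proves the lower bounds $8$ and $4$ against all chains, for the average treatment effect (ATE) with a binary treatment and many instrument levels. **(iii) Realization of width profiles.** Theorem 3 realizes every monotone profile on blocks of knots. It yields the factor $4$ and the hardness of knot selection.

**Operational significance.** The price is paid for nesting the compressions. Monotone reporting alone is free, since one can solve unrelated compressions and intersect the resulting intervals. On our examples, doing so avoids the whole polynomial penalty.

## 2 Related work and novelty boundary

**Certified IV compression.** The compression framework, its containment theorem and the notion of refinement are due to Mirzanejad (2026). The interpolation rule comes from dual quantization (Pagès & Wilbertz, 2012). Theorem 5 of Mirzanejad (2026) shows that merging nearby outcomes can create overlap between instrument arms and destroy identification. Our knot construction uses that mechanism. Kitagawa (2021) describes the role of overlap for binary instruments, and Boushehrian et al. (2026) bound the size of exact analytical formulas. None of these works compares chains with one-shot compressions.

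**Incremental optimization.** Chrobak et al. (2008) show that nested facility sets need exactly four times as many facilities as optimal ones, by an equivalence with online bidding. We borrow the doubling schedule, the bidding lower bound and the outline of their reduction. Our additions are the realization inside an IV model and the analysis of stochastic mean-preserving kernels, which produces the exponent eight. Losses from nesting also arise in source coding (Equitz & Cover, 1991) and multi-resolution quantization (Li, 2020), where the criterion is reconstruction error.

**Aggregation and encodings.** Grouping outcomes on which a certificate is affine is related to scenario aggregation (Song & Luedtke, 2015). Encoding linear systems by marginal constraints follows the spirit of De Loera & Onn (2006). Our encoding has to remain valid after an arbitrary compression, and we prove it directly.

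## 3 Chains of certified compressions

Let the instrument have $K$ levels and the treatment $J$ levels. Outcomes lie in a finite set $\mathcal Y\subset\mathbb R$ of size $n\ge2$. A *latent law* is a distribution of $(Y_0,\dots,Y_{J-1},D_0,\dots,D_{K-1})$, independent of the instrument, with treatment responses in a class $\mathcal R$. It induces the observed law
$$p_{ydz}=\Pr(Y_d=y,\ D_z=d).$$
We consider only *feasible* $p$, meaning those induced by some latent law. The target is an affine function of the means $\mathbb E[Y_d]$.

A *compression* $T$ has states $c$ with distinct real values $r_c$, and probabilities $T_{cy}\ge0$ satisfying
$$\sum_cT_{cy}=1,\qquad \sum_cr_cT_{cy}=y\qquad(y\in\mathcal Y).$$
Its size $|T|$ is the number of states. Let $\mathcal I_T$ be the sharp identified interval of the law $Tp$ on the support $\{r_c\}$, and let $w(T)$ be its width.

We say $T'$ *refines* $T$, written $T'\succeq T$, if $T=RT'$ for a compression $R$ of the support of $T'$. We use one fact from Mirzanejad (2026, Theorem 1 and Proposition 6):
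$$T'\succeq T\quad\Longrightarrow\quad \mathcal I_{T'}\subseteq\mathcal I_T. \tag{1}$$
It follows by applying $R$ independently to each potential outcome. A *chain* is a finite sequence of compressions, called levels, each refining its predecessor. A chain may depend on all of $p$.

To split $y$ *barycentrically* between $l\le y\le h$ is to use the unique distribution on $\{l,h\}$ with mean $y$. Two subclasses use this rule.

- A *knot compression* $T_S$ retains a set $S\subseteq\mathcal Y$ containing both extremes, and splits each outcome between its adjacent knots. Knot chains are increasing sequences of sets $S$.
- A *partition compression* $T_P$ splits each outcome between the minimum and maximum of its block in a partition $P$ of $\mathcal Y$. Blocks need not be contiguous.

**Theorem 1 (Universal chains).** *Fix any finite $J,K,\mathcal R$, an affine mean target and a feasible law $p$.*

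*(a) There is a chain of partition compressions such that, for every compression $Q$, some level $T$ has $w(T)\le w(Q)$ and $|T|\le|Q|^8$.*

*(b) If $Q$ is a partition compression, the same chain achieves $|T|\le|Q|^4$.*

*(c) There is a knot chain, adding one knot at a time, such that for every knot compression $Q$, some level $T$ has $w(T)\le w(Q)$ and $|T|\le4|Q|$.*

**Why the theorem is true.** Width is concave in the kernel. An $m$-state kernel can therefore be replaced by one with two-point columns, and then by a partition with at most $\binom m2$ blocks. We take common refinements of the best partitions with $2,4,16,256,\dots$ blocks. The first step squares the size and the second raises it to the fourth power. Appendix A.2 gives the proof.

## 4 What nesting loses: the exponent is exactly eight

From here on, $J=2$, treatment responses are unrestricted, and the target is $\mathbb E[Y_1-Y_0]$.

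**Theorem 2 (No smaller exponent).** *Let $0<\gamma<8$ and $C\ge1$. There are $N$ and $\varepsilon>0$ with the following property. For every $m_0$, there are a feasible law with $\mathcal Y\subset[-1,1]$ and $K=O_{\gamma,C}(\log^2n)$, and compressions $Q_0,\dots,Q_N$ of size at least $m_0$, such that every chain has an index $k$ for which all its levels $T$ satisfy*
$$\boxed{\,|T|\le|Q_k|^\gamma\quad\Longrightarrow\quad w(T)\ge C\,w(Q_k)+\varepsilon.\,}$$
*If $\gamma<4$, the $Q_k$ can be taken to be partition compressions.*

The chain may use arbitrary stochastic kernels and arbitrary real retained values, including values outside $[-1,1]$. The $Q_k$ use values in $[-1,1]$ and retain both endpoints.

**Proof mechanism.** We place many outcomes very close to zero. Each carries $N$ pairs of bit strings, and both strings in pair $j$ have length $jq$. The instrument arms are designed so that pair $k$ can certify the $k$th level of precision.

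A one-shot kernel does this with about $2^{kq}$ states. It sends an outcome either to a positive state recording the first string or to a negative state recording the second.

A competitive chain must also reach precision level $0$ while it is still small. This forces its state values close to zero, and mean preservation keeps the values of all later levels there. A typical state with value near zero can certify level $k$ only by recording *both* strings of some pair $j\ge k$. Refinement never discards a recorded pair. The logarithm of the chain's size is thus about $2q$ times the total payment of an online bidder, and that payment must at some point be nearly $4k$.

One shortcut has to be excluded. The chain might balance the positive half of one pair against the negative half of another. We give each pair an independent random magnitude, so that no fixed weights achieve this balance on more than a small fraction of outcomes. Appendices A.3 and A.4 contain the proof.

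## 5 Knots: arbitrary width profiles, a factor of four, and hardness

A *$(\min,+)$-formula* $F$ is a binary tree whose gates are $\min$ and $+$. Its leaves are variables indexed by $[N]=\{1,\dots,N\}$ or constants in $[0,1]$. Let $|F|$ be its number of nodes. For $H\subseteq[N]$, let $F(H)$ be its value when variables in $H$ equal $0$ and the others equal $1$.

**Theorem 3 (Realization).** *Let $0<\eta\le1/2$ and $W(H)=(1-\eta)\min\{1,F(H)\}$. Prescribe any block sizes $|B_j|\ge4/\eta$. There is a feasible law on a support $S_0\sqcup B_1\sqcup\dots\sqcup B_N\subset[0,1]$ such that:*

*(a) $w(T_S)=W(H)$ whenever $S=S_0\cup\bigcup_{j\in H}B_j$.*

*(b) $w(T_S)\ge W(H(S))$ for every knot set $S$, where $H(S)=\{j:|S\cap B_j|>(1-\eta)|B_j|\}$.*

*Both $K$ and $|S_0|$ are polynomial in $N+|F|+1/\eta$ and do not depend on the block sizes. For rational data, the law can be constructed in time polynomial in $n$ and the description length of $F$ and $\eta$. Every nonincreasing $W:2^{[N]}\to[0,1)$ arises from some $F$, for every sufficiently small $\eta$.*

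So the width need not show diminishing returns. It can stay near one until almost all of a prescribed collection of blocks has been retained, and then fall to zero.

**Corollary 4 (No smaller factor).** *Let $0<a<4$ and $C\ge1$. There are $N$, $K$ and $\varepsilon>0$ such that, for arbitrarily large $n$, some feasible law on $[0,1]$ has knot sets $S_1^*,\dots,S_N^*$ with the following property. Every knot chain has an index $k$ for which all its levels with $|S|\le a|S_k^*|$ satisfy $w(T_S)\ge C\,w(T_{S_k^*})+\varepsilon$.*

**Corollary 5 (Knot selection is hard).** *Consider rational laws on $[0,1]$ with a point-identified ATE, where $K$ is part of the input. Let $m^*$ be the least size of a knot set of width zero. For fixed $0<\delta<1$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a knot set with*
$$w(T_S)<0.99\qquad\text{and}\qquad|S|\le2^{\log^{1-\delta}n}\,m^*.$$

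Corollary 5 applies to every polynomial-time policy for Algorithm 1 of Mirzanejad (2026), including policies that see the full observed law. The proofs are in Appendix A.5.

## 6 Discussion and conclusion

The worst-case price of nested refinement is a factor of four for knots, a fourth power for partitions, and an eighth power for general mean-preserving kernels. Better refinement policies cannot improve these prices, because the lower bounds allow unlimited computation and full knowledge of the law.

The results concern population laws and exact surrogate intervals. Theorem 1 uses optimal one-shot solutions and is not an efficient algorithm. The gap $\varepsilon$ in Theorem 2 is independent of the support size but very small. The lower bounds need many instrument levels, and we do not determine the price for a binary instrument. They do not predict the behavior of refinement heuristics on typical data.

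## A Complete proofs

### A.1 The bidding lemma

The following is a finite form of a known result. The ratio argument appears in Chrobak et al. (2008), who credit it to Azar.

**Lemma 6.** *For every $0<a<4$ there is an $N$ such that every $\varphi:[N]\to[N]$ with $\varphi(k)\ge k$ for all $k$ has an index $k$ with $\sum_{j\in\varphi([k])}j>ak$. The sum is over distinct values.*

*Proof.* Suppose every $N$ has a counterexample $\varphi$. Put $b_0=0$ and $b_{i+1}=\varphi(b_i+1)$ until $N$ is reached. The $b_i$ increase strictly. Taking $k=b_i+1$ gives
$$s_{i+1}:=b_1+\dots+b_{i+1}\le a(b_i+1).$$
Each term is bounded in terms of its predecessor, so these sequences become arbitrarily long as $N$ grows. König's lemma gives an infinite increasing sequence satisfying the same inequalities.

Fix $a<a'<4$. For large $i$ we have $s_{i+1}\le a'(s_i-s_{i-1})$. The ratios $u_i=s_{i+1}/s_i$ then satisfy
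$$u_i\le a'(1-1/u_{i-1})\le(a'/4)\,u_{i-1}.$$
They tend to zero, contradicting $u_i>1$. ∎

### A.2 Proof of Theorem 1

**Affine columns.** Suppose column $y$ of $Q$ is an affine function of $y$ on each block of $P$. Then $T_P\succeq Q$: take for $R$ the columns of $Q$ at the retained points of $T_P$. In particular, a finer partition gives a refinement of a coarser one.

**From kernels to partitions.** Let $Q$ have $m\ge2$ states, and fix their values $r$. The compressions with these values form the product of the polytopes
$$\{u\ge0:\ \mathbf 1\cdot u=1,\ r\cdot u=y\},\qquad y\in\mathcal Y.$$
Mixing latent laws shows that the upper identified endpoint is concave in the observed law and the lower endpoint is convex. Hence $w$ is concave on this product, and some vertex $Q'$ has $w(Q')\le w(Q)$.

Each column of $Q'$ has at most two nonzero entries. Assign each outcome a pair of states containing the support of its column, and group outcomes by this pair. The resulting partition $P$ has at most $\binom m2$ blocks. On each block the columns of $Q'$ are barycentric, hence affine. By (1), $w(T_P)\le w(Q)$.

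**The chain.** For $i\ge0$, let $b_i=2^{2^i}$, and let $P_i$ minimize width among partitions with at most $b_i$ blocks. Start with the one-block partition. Continue with the common refinements of $P_0,\dots,P_i$ for $i=0,1,\dots$, stopping when $b_i\ge n$. Level $i$ has at most $2b_0\cdots b_i=b_i^2$ states.

Let $P$ have $B$ blocks. If $B\le2$, the starting level or level $0$ matches its width with at most $2B$ states. If $b_{i-1}<B\le b_i$, level $i$ matches it with at most $b_i^2=b_{i-1}^4<B^4$ states. Since $B\le|T_P|$ and $|T_P|\ge2$, this proves (b). Taking $B\le\binom m2$ proves (a).

For (c), start from the two extremes. For $i=0,1,\dots$, add one at a time the knots of a best set with at most $2^i$ interior knots. If $Q$ has $k$ interior knots and $2^{i-1}<k\le2^i$, the chain matches it with at most $2^{i+1}-1<4k$ interior knots. The case $k=0$ is the starting level. ∎

### A.3 Embedding a linear program in an IV law

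Write $\delta_y$ for a point mass. A *state program* consists of the following data.

- A finite set $\Omega\subset\mathbb R\setminus\{0\}$.
- Coordinates $i\in[d]$, each with a probability vector $\nu_i$ on $\Omega$.
- A nonempty set $O\subseteq[d]$ of output coordinates.
- Local constraints $(f,b)$, with $0\ne f\in\mathbb Z^d$ and $b\in\mathbb R_{\ge0}^\Omega$.
- Global constraints $(h,\beta)$, with $0\ne h\in\mathbb Z^d$ and $\beta\ge0$.

Given a compression $T$ of a support containing $\Omega$, attach a variable $\xi_c\in\mathbb R^d$ to each state. Let $\Gamma(T)$ be the set of values of $\sum_cr_c\sum_{i\in O}\xi_{c,i}$ subject to
$$|\xi_{c,i}|\le(T\nu_i)_c,\qquad f\cdot\xi_c\le(Tb)_c,\qquad h\cdot\sum_c\xi_c\le\beta. \tag{2}$$
Let the integer $\sigma$ bound $d$, the number of constraints, and every $\|f\|_1,\|h\|_1,\|b\|_1,\beta$.

We say $T$ *isolates* $y$ if it sends $y$ with certainty to a state that receives no other outcome. That state necessarily has value $y$.

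**Lemma 7 (Embedding).** *Let $0<\kappa<1/(2|O|)$. Adjoin to $\Omega\cup\{0\}$ a suitable number $L$ of new values, called labels, in arbitrary positions. On any support containing these points, there are a feasible binary-treatment law and a number $\theta_0$ such that, for every compression $T$,*
$$\mathcal I_T\supseteq\theta_0+\kappa\,\Gamma(T).$$
*Equality holds if $T$ isolates $0$ and every label. Both $L$ and $K$ are $O(\sigma^2/(1-2|O|\kappa))$, and $L\ge d$.*

*Proof.* **Groups.** We divide the population into groups $g$. Each has a vector $e_g\in\mathbb Z^d$ and a nonnegative measure $\mu_g$ on $\Omega\cup\{0\}$. Put $\nu_i^+=\nu_i+\delta_0$, and let $\mathbf e_i$ be the $i$th unit vector.

| Groups | $e_g$ | $\mu_g$ |
|---|---|---|
| $\sigma$ copies for each $i$ and each sign | $\pm\mathbf e_i$ | $\nu_i^+$ |
| $M$ output groups for each $i\in O$ | $\mathbf e_i$ | $\nu_i^+$ |
| A slack for each $(f,b)$ | $-f$ | $b+\lVert f\rVert_1\delta_0$ |
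| A slack for each $(h,\beta)$ | $h$ | $\sum_i\lvert h_i\rvert\nu_i+\beta\delta_0$ |
| A mirror for each slack with vector $e$ | $-e$ | $\sum_i\lvert e_i\rvert\nu_i^+$ |
| One padding group | $0$ | a multiple of $\delta_0$ |

Before padding, the total mass is at most $2|O|M+8\sigma^2$. Take $M=\lfloor8\sigma^2\kappa/(1-2|O|\kappa)\rfloor+1$, and pad the total mass to $M/\kappa$. Note that
$$\sum_ge_g=M\sum_{i\in O}\mathbf e_i. \tag{3}$$

**Arms.** An instrument arm is a set $\mathcal A$ of groups. We use these arms:

- The empty set, and the padding group alone.
- For each $i$, the first positive copy paired with each negative copy.
- For each $i$, the first negative copy paired with each positive copy and each output group of coordinate $i$.
- Each slack paired with its mirror.
- Each mirror, with vector $e$, together with $|e_i|$ copies having vector $-\operatorname{sign}(e_i)\mathbf e_i$, for every $i$.

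Every arm has $\sum_{g\in\mathcal A}e_g=0$. Conversely, suppose numbers $\Delta_g$ sum to zero on every arm. Then $\Delta_g=e_g\cdot\zeta$, where $\zeta_i$ is the value at the first positive copy of $i$.

**The law.** Give each group its own label $y_g$. Draw $g$ with probability $\pi_g=\kappa\|\mu_g\|_1/M$. Set $Y_0=y_g$, draw $Y_1$ proportionally to $\mu_g$, and set $D_{\mathcal A}=\mathbf 1\{g\in\mathcal A\}$. Let $p$ be the observed law and $\theta_0$ the ATE.

**Inclusion.** Let $\xi$ satisfy (2), and put
$$X=\sum_c\xi_c,\qquad \zeta_c=\xi_c-X\,(T\delta_0)_c,\qquad \bar\mu_g(c)=(T\mu_g)_c+e_g\cdot\zeta_c.$$
Then $\|X\|_\infty\le1$, $\sum_c\zeta_c=0$, and $|\zeta_{c,i}|\le(T\nu_i^+)_c$. The last bound gives $\bar\mu_g\ge0$ for copies, outputs and mirrors. For local and global slacks, $\bar\mu_g(c)$ equals, respectively,
$$\big[(Tb)_c-f\cdot\xi_c\big]+(\|f\|_1+f\cdot X)(T\delta_0)_c$$
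and
$$\Big[\sum_i|h_i|(T\nu_i)_c+h\cdot\xi_c\Big]+(\beta-h\cdot X)(T\delta_0)_c.$$
Both are nonnegative.

Keep the group probabilities and treatment responses. Within group $g$, draw $\bar Y_0$ from $T\delta_{y_g}$ and $\bar Y_1$ proportionally to $\bar\mu_g$. Group masses are unchanged, and the perturbations cancel within each arm, so the observed law is $Tp$. By (3) and $\sum_cr_c(T\delta_0)_c=0$, the ATE is $\theta_0+\kappa\sum_cr_c\sum_{i\in O}\xi_{c,i}$.

**Equality.** Suppose $T$ isolates $0$ and the labels, and take any latent law inducing $Tp$. The empty arm gives $\Pr(\bar Y_0=y_g)=\pi_g$. Arm $\mathcal A$ gives
$$\Pr(\bar Y_0=y_g,\ D_{\mathcal A}=0)=\pi_g\mathbf 1\{g\notin\mathcal A\}.$$
Hence $D_{\mathcal A}=\mathbf 1\{g\in\mathcal A\}$ almost surely on $\{\bar Y_0=y_g\}$.

Put $\bar\mu_g(c)=(M/\kappa)\Pr(\bar Y_0=y_g,\bar Y_1=r_c)$. The treated cells show that $\bar\mu_g(c)-(T\mu_g)_c$ sums to zero on every arm. It therefore equals $e_g\cdot\zeta_c$ for some $\zeta_c$. Since group masses are fixed, $\sum_c\zeta_c=0$.

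Let $c_*$ be the state isolating $0$. Set $\xi_{c_*}=0$, and $\xi_c=\zeta_c$ otherwise. Nonnegativity of the copies and local slacks at $c\ne c_*$ gives the first two conditions in (2). Nonnegativity of a global slack at $c_*$ gives $\beta+h\cdot\zeta_{c_*}\ge0$, which is the third. Since $r_{c_*}=0$, the ATE lies in $\theta_0+\kappa\Gamma(T)$. ∎

### A.4 Proof of Theorem 2

Choose $a$ with $\max\{1,\gamma/2\}<a<4$. For the partition statement, choose $\max\{1,\gamma\}<a<4$. Take $N$ from Lemma 6 and set
$$\alpha=\frac1{8N},\qquad G=2^{N+4}N,\qquad \varepsilon_0=\frac1{32GN^2},\qquad \rho=\frac{\varepsilon_0}{48CN},\qquad \ell_k=\rho^{k+1}.$$
These constants stay fixed while an integer $q$ tends to infinity.

#### The law

A *core outcome* is a tuple $\omega=(x_j,A_j^+,A_j^-)_{j\in[N]}$, where
$$x_j\in\{1/G,2/G,\dots,1\},\qquad A_j^\pm\in\{0,1\}^{jq}.$$
Give the tuples distinct numerical values in $(0,\ell_N)$, and let $\nu$ be uniform on them. Let $\Omega$ consist of the core outcomes and the value $1$.

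Given $T$, draw $\omega\sim\nu$ and then a state $c$ from column $\omega$. Write $m_c=\Pr(c)$. For an event $E$ concerning $\omega$, write $m_c[E]=\Pr(c,E)=(T(\nu|_E))_c$.

The state program has a coordinate $v$ with measure $\delta_1$. It has coordinates $t$, $u_j$ and $o_{j,s,i}$ with measure $\nu$, for $j\in[N]$, $s\in\{+,-\}$ and $i\in[jq]$. The outputs are $t$ and $v$. For all indices, both bit values $b$, and all grid values $x$, impose
$$o_{c,j,s,i}\le m_c[A^s_{j,i}=b],\qquad |u_{c,j}-sx\,t_c|\le\ell_jm_c+m_c[x_j\ne x]+\sum_io_{c,j,s,i},$$
$$\Big|\sum_cv_c\Big|\le\ell_0,\qquad \sum_cv_c+\sum_cu_{c,j}=0.$$
Multiplying the second constraint by $G$ makes its coefficients integers. We can take $\sigma=O(q)$.

Apply Lemma 7 with $\kappa=1/5$, placing the labels in $[-1,0)$ with one at $-1$. The number of labels is at least $q$ and is $O(q^2)$. Also $K=O(q^2)$ and $\log n=\Theta(q)$.

Setting each $o$ to its largest allowed value leads to the quantities
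$$E_c(j,s,x)=m_c[x_j\ne x]+\sum_i\min_bm_c[A^s_{j,i}=b].$$
Let $\hat A_j^s(c)$ be the bitwise most likely string given $c$. A union bound gives
$$E_c(j,s,x)\ge m_c[x_j\ne x]+m_c[A_j^s\ne\hat A_j^s(c)]. \tag{4}$$

Let $V(T)$ be the maximum of $v+\sum_cr_ct_c$, where $v$ is now a scalar, subject to
$$|t_c|,|u_{c,j}|\le m_c,\qquad |v|\le\ell_0,\qquad \sum_cu_{c,j}=-v,$$
$$|u_{c,j}-sx\,t_c|\le\ell_jm_c+E_c(j,s,x). \tag{5}$$
These constraints are symmetric under negation. Taking $v_c=v(T\delta_1)_c$ shows that $\Gamma(T)\supseteq[-V(T),V(T)]$, with equality if $T$ isolates $1$. Therefore
$$w(T)\ge\tfrac25V(T), \tag{6}$$
with equality if $T$ isolates $0$, $1$ and the labels.

#### The one-shot compressions

All the following compressions isolate $0$, $1$ and the labels.

The compression $Q_0$ treats the core as one partition block. It has $O(q^2)$ states, and $V(Q_0)\le\ell_0+\ell_N$.

For $k\ge1$, the compression $Q_k$ has a state $(x,s,A)$ for every grid value $x$, sign $s$ and string $A\in\{0,1\}^{kq}$. Give this state a value in $(-1,1)$ within $\ell_N$ of $sx$, keeping all state values distinct. Split $\omega$ barycentrically between $(x_k,+,A_k^+)$ and $(x_k,-,A_k^-)$. This is possible because $2\ell_N<1/G$.

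At the state $c=(x,s,A)$ we have $E_c(k,s,x)=0$. Hence any feasible point satisfies
$$v+\sum_cr_ct_c=\sum_c(r_ct_c-u_{c,k})\le\ell_N+\ell_k.$$
The size is $|Q_k|=2G\,2^{kq}+O(q^2)$.

For the partition statement, instead partition the core by $(x_k,A_k^+,A_k^-)$. This uses at most $2G\,2^{2kq}+O(q^2)$ states. At each core state, $E_c(k,+,x)=E_c(k,-,x)=0$ for one value $x$. Averaging the two constraints (5) gives $|u_{c,k}|\le\ell_km_c$, so $|v|\le\ell_k$. Core states have values in $(0,\ell_N)$, so again $V(Q_k)\le\ell_k+\ell_N$.

In all cases,
$$w(Q_k)\le\tfrac45\ell_k. \tag{7}$$

#### A supposedly better chain

Set $\varepsilon=\frac25\ell_N$, and suppose some chain violates the theorem. Define budgets
$$M_0=2^{q/2},\qquad M_k=\frac{2^{2akq}}{4N^N}\quad(k\ge1).$$
For large $q$, these increase with $k$, and $|Q_k|^\gamma\le M_k$. By assumption, for each $k$ some level has size at most $M_k$ and width below $Cw(Q_k)+\varepsilon$.

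Let $T_k$ be the last level of size at most $M_k$. Then $T_0\preceq\dots\preceq T_N$, and (1), (6) and (7) give
$$V(T_k)\le3C\ell_k. \tag{8}$$
The refinement maps couple the states of these levels in a Markov chain
$$\omega\to c_N\to c_{N-1}\to\dots\to c_0.$$
Because the maps preserve means, $\mathbb E[r_{c_0}\mid c_k,\omega]=r_{c_k}$. States with $m_c=0$ play no role below.

**Step 1: state values stay near zero.** Call $\omega$ *exceptional* if $A_j^s=\hat A_j^s(c)$ for some $j$, some $s$ and some state $c$ of $T_0$. For large $q$, this has probability at most $2N2^{q/2}2^{-q}\le1/(8N)$.

By (4), every $E_c(j,s,x)$ for $T_0$ is at least $m_c[\omega\text{ not exceptional}]$. So the choice
$$t_c=\operatorname{sign}(r_c)\,m_c[\omega\text{ not exceptional}],\qquad u=0,\qquad v=0$$
is feasible. Conditional Jensen and (8) now give, for every $k$,
$$\mathbb E\big[|r_{c_k}|;\ \omega\text{ not exceptional}\big]\le\mathbb E\big[|r_{c_0}|;\ \omega\text{ not exceptional}\big]\le3C\rho.$$
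By Markov's inequality,
$$\Pr(|r_{c_k}|>\varepsilon_0/2)\le\frac1{8N}+\frac{6C\rho}{\varepsilon_0}=\frac1{4N}. \tag{9}$$

**Step 2: most states record a whole pair.** Fix $k\ge1$ and work with $T_k$. Say that $c$ *reads* $(j,s)$ if $E_c(j,s,x)<\alpha m_c$ for some $x$. By (4), this $x$ is unique, and we call it $\hat x_j(c)$. Given such a state, each of the guesses $\hat x_j(c)$ and $\hat A_j^s(c)$ is wrong with probability below $\alpha$.

Call $c$ *deficient* if there is no $j\ge k$ for which it reads both $(j,+)$ and $(j,-)$. We claim that
$$\Pr(c_k\text{ is deficient})<\frac1{2N}. \tag{10}$$

Suppose not. Let $\mathcal D$ be the set of deficient states with $|r_c|\le\varepsilon_0/2$. By (9), $\Pr(\mathcal D)\ge1/(4N)$. Put $\Lambda=\{k,\dots,N\}$ and $\lambda=\ell_{k-1}/2$.

Consider arrays $(t_c,(u_{c,j})_{j\in\Lambda})_c$ that vanish outside $\mathcal D$, satisfy $|t_c|,|u_{c,j}|\le\lambda m_c$, and satisfy (5) for $j\in\Lambda$. Let $\mathcal U\subset\mathbb R^\Lambda$ be the set of their totals $(\sum_cu_{c,j})_{j\in\Lambda}$. It is compact and convex. We show that it contains a cube.

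For $c\in\mathcal D$ and $j\in\Lambda$, let $s_j(c)$ be the unique sign that $c$ reads for $j$, or $+$ if there is none. A grid vector $x=(x_j)_{j\in\Lambda}$ *fits* $c$ if $x_j=\hat x_j(c)$ whenever $c$ reads $(j,s_j(c))$. Given $c$, the true vector fits with probability at least $1-N\alpha\ge1/2$.

If $x$ fits $c$, then
$$t_c=\pm\lambda m_c,\qquad u_{c,j}=s_j(c)\,x_j\,t_c \tag{11}$$
is allowed at $c$. To check this, take the constraint (5) indexed by $(j,s',x')$. If $E_c(j,s',x')\ge\alpha m_c$, its left side is at most $2\lambda m_c\le\alpha m_c$. Otherwise $(s',x')=(s_j(c),x_j)$, and its left side is zero.

Now fix $\psi\in\mathbb R^\Lambda$ with $\|\psi\|_\infty=1$. For each sign pattern $s$,
$$\Pr\Big(\Big|\sum_{j\in\Lambda}\psi_js_jx_j\Big|<\frac1{2G}\Big)\le\frac1G.$$
Indeed, after conditioning on all coordinates except one with $|\psi_j|=1$, at most one grid value qualifies. The union over sign patterns has probability at most $2^N/G=1/(16N)$.

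Consequently, with probability at least $1/(8N)-1/(16N)=1/(16N)$, the state lies in $\mathcal D$, the true $x$ fits it, and $|\sum_j\psi_js_j(c)x_j|\ge1/(2G)$. The states of $\mathcal D$ that admit such an $x$ thus have total mass at least $1/(16N)$. Use (11) at these states with the favorable sign, and zero elsewhere. This gives
$$\max_{U\in\mathcal U}\psi\cdot U\ge\frac{\lambda}{32GN}\ge\lambda\varepsilon_0\|\psi\|_1.$$
Since $\psi$ was arbitrary, separation shows that $\mathcal U\supseteq[-\lambda\varepsilon_0,\lambda\varepsilon_0]^\Lambda$.

Take $v=\lambda\varepsilon_0$ and an array whose totals all equal $-v$. For $1\le j<k$, set $u_{c,j}=-vm_c$ at every state. The remaining constraints hold because $v\le\ell_0$ and
$$|u_{c,j}-sx\,t_c|\le2\lambda m_c\le\ell_jm_c\qquad(j<k).$$
Since $|r_c|\le\varepsilon_0/2$ on $\mathcal D$,
$$V(T_k)\ge\lambda\varepsilon_0-\frac{\lambda\varepsilon_0}2=\frac{\ell_{k-1}\varepsilon_0}4>3C\ell_k.$$
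This contradicts (8) and proves (10).

**Step 3: counting recorded bits.** Whenever $c_k$ is not deficient, let $\Phi(k)\ge k$ be the least index for which it reads both signs. Guess the two strings of that pair by $\hat A^\pm_{\Phi(k)}(c_k)$. By (10), the probability that all $\Phi(k)$ are defined and all $2N$ guesses are correct is at least
$$1-N\cdot\frac1{2N}-2N\alpha=\frac14.$$
So there is a fixed function $\varphi$, with $\varphi(k)\ge k$, such that $\Phi=\varphi$ and all guesses are correct with probability at least $1/(4N^N)$.

Lemma 6 gives a $k$ with $\sum_{j\in\varphi([k])}j>ak$. The strings $A_j^\pm$ for $j\in\varphi([k])$ form a uniform string $\mathbf A$ of $B>2akq$ bits. We have a guess for $\mathbf A$ that depends only on $(c_1,\dots,c_k)$. Given $c_k$, this guess is independent of $\omega$. Its success probability is therefore
$$\sum_{\mathbf A,c}2^{-B}\Pr(c_k=c\mid\mathbf A)\Pr(\text{guess}=\mathbf A\mid c_k=c)\le2^{-B}|T_k|.$$
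It follows that $|T_k|>2^{2akq}/(4N^N)=M_k$, a contradiction. Taking $q\ge m_0$ sufficiently large completes the proof. ∎

### A.5 Proofs for knot compressions

**Proof of Theorem 3.** Order the support as follows: $0$, the labels, one separator of probability zero, the blocks $B_1,\dots,B_N$, and $1$. Space each block evenly. Let $S_0$ contain all points outside the blocks. Every $T_S$ with $S\supseteq S_0$ isolates $0$ and the labels.

Let $\nu_j$ be uniform on $B_j$. Let $\nu_j^0$ and $\nu_j^1$ be its restrictions to the even and odd positions. The state program has a coordinate $x_j$ with measure $\nu_j$ for each block. It also has, with measure $\delta_1$, one coordinate for each node of $F$ and an output coordinate $t$. The local constraints are
$$x_{c,j}\le(T\nu_j^0)_c,\qquad x_{c,j}\le(T\nu_j^1)_c.$$

The global constraints concern totals over states.

- A leaf carrying variable $j$ is at most $\lceil8/\eta\rceil$ times the total of $x_j$.
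- A constant leaf is at most its constant.
- A $\min$ gate is at most each child.
- A $+$ gate is at most the sum of its children.
- The total of $t$ is at most the root in absolute value.

Apply Lemma 7 with $\kappa=(1-\eta)/2$ and $\sigma=O(N+|F|+1/\eta)$. This gives the claims about size and construction time.

For a knot compression, the largest total of $x_j$ is the overlap
$$O_j(S)=\sum_c\min\{(T_S\nu_j^0)_c,\ (T_S\nu_j^1)_c\}.$$
The coordinates with measure $\delta_1$ live at the knot $1$ and are bounded by $1$. Induction over the formula gives $\Gamma(T_S)=[-V,V]$, where $V$ is the smaller of $1$ and the value of $F$ at the inputs $\lceil8/\eta\rceil O_j(S)$. Truncating these inputs at $1$ does not change $V$.

If $B_j\subseteq S$, then $O_j(S)=0$. Suppose instead that $S$ omits at least $\eta|B_j|$ points of $B_j$. Take an omitted point $y$ that is neither first nor last in the block, and let $y^+$ be its successor. Both lie in one closed knot interval whose length is at least twice the spacing. Hence
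$$\sum_c\min\{(T_S)_{cy},(T_S)_{cy^+}\}\ge\tfrac12.$$
Each pair $\{y,y^+\}$ has one point of each parity, and each point lies in at most two pairs. Summing over pairs gives
$$O_j(S)\ge\frac{\eta|B_j|-2}{4|B_j|}\ge\frac\eta8.$$
So input $j$ is at least $1$. Monotonicity of $F$ and the inclusion in Lemma 7 prove (b). The equality case proves (a).

Finally, let $W$ be nonincreasing with $\max W\le1-\eta$. With formula variables $z_1,\dots,z_N$, take
$$F=\min_{H'\subseteq[N]}\Big(\frac{W(H')}{1-\eta}+\sum_{j\in H'}z_j\Big).$$
At $H$, every term with $H'\not\subseteq H$ is at least $1$. Among the other terms, the smallest is $W(H)/(1-\eta)\le1$. ∎

**Proof of Corollary 4.** Choose $a<a'<4$ and $\eta\le1/2$ with $(1-\eta)a'>a$. Take $N$ from Lemma 6 for $a'$. Put $W_k=\frac12(2C)^{-k}$ and $W(H)=W_{\max H}$, with $\max\emptyset=0$.

Apply Theorem 3 with $|B_j|=jq$. Set $S_k^*=S_0\cup B_k$ and $\varepsilon=W_N$. Then $w(T_{S_k^*})=W_k$ and $CW_k+\varepsilon\le W_{k-1}$.

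Suppose a knot chain violates the claim, and let $S^{(k)}$ be its last level of size at most $a|S_k^*|$. Its width is below $W_{k-1}$. By Theorem 3(b), $\varphi(k):=\max H(S^{(k)})\ge k$. Nesting gives $\varphi([k])\subseteq H(S^{(k)})$. By Lemma 6, some $k$ satisfies
$$|S^{(k)}|>(1-\eta)a'kq.$$
For large $q$, this exceeds $a(kq+|S_0|)=a|S_k^*|$, a contradiction. ∎

**Proof of Corollary 5.** We use the following theorem of Dinur & Safra (2004). Given a monotone Boolean formula of size $s$, let $\mathrm{OPT}$ be the least number of true variables in a satisfying assignment. For every fixed $\delta'>0$, approximating $\mathrm{OPT}$ within $2^{\log^{1-\delta'}s}$ is NP-hard.

Take such a formula without constants, and replace AND by $+$ and OR by $\min$. Then $F(H)=0$ if setting the variables in $H$ to true satisfies the formula, and $F(H)\ge1$ otherwise.

Apply Theorem 3 with $\eta=0.01$ and all blocks of size $q=\max\{|S_0|,400\}$. The support size $n$ is polynomial in $s$. By part (a), the ATE is point identified and
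$$m^*\le|S_0|+q\,\mathrm{OPT}\le2q\,\mathrm{OPT}.$$
By part (b), any $S$ with $w(T_S)<0.99$ yields a satisfying set $H(S)$ of size at most $|S|/(0.99q)$.

An algorithm as in the corollary would therefore approximate $\mathrm{OPT}$ within $3\cdot2^{\log^{1-\delta}n}$. For large $s$, this is at most $2^{\log^{1-\delta/2}s}$, so $\mathrm P=\mathrm{NP}$. ∎
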